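# Synthesis-Sparse Recovery in Wave Packet Dictionaries without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that every sum of $s$ Gaussian wave packets can be stably recovered in polynomial time from few random measurements. The positions, frequencies, widths, and chirp rates are arbitrary within a polynomial range. No separation, incoherence, or randomness is required of the packets or their coefficients, and no sparse approximation oracle is used. The number of measurements is $s^2$ for functions of one variable and $s^{d(d+1)}$ for any fixed number $d$ of variables, up to logarithmic factors. The error bound contains an additive term $\varepsilon\|\mathbf x\|_1$, where $\mathbf x$ is the coefficient vector, and the cost is polylogarithmic in $1/\varepsilon$. The result extends to arbitrary unions of wavelet, Gabor, chirplet, and shearlet systems whose generators have subexponentially decaying Hermite expansions. The proof combines a new greedy algorithm with a partition of phase space obtained by sequential testing.

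*Key words and phrases:* compressive sensing, coherent dictionaries, synthesis sparsity, wave packets, greedy algorithms, Weyl quantization.

*AMS classification:* 42C15, 41A46, 81S30, 94A12.

## 1 Introduction

This note concerns the recovery of a signal $\mathbf f\in\mathbb C^n$ from $\mathbf y=\mathbf A\mathbf f+\mathbf e\in\mathb C^m$, $m\ll n$, when $\mathbf f$ is close to a combination of $s$ atoms from a coherent dictionary. For an *analysis-sparse* signal, this can be done by $\ell_1$-minimization [5] and, as Foucart showed [15], by hard thresholding. The analysis model fits poorly once atoms of different shapes are mixed. A spike, for instance, correlates with every sinusoid.

For *synthesis-sparse* signals, the algorithms of [3, 9, 16] call an oracle for near-best sparse approximation, a problem that is hard in general [14]. The guarantees of [15] avoid the oracle by giving up the synthesis model. We keep the model and still avoid the oracle, for the dictionaries of time-frequency and multiscale analysis.

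Fix $d\ge1$. A *packet* is a unit-norm function $\varphi\in L^2(\mathbb R^d)$ that is the exponential of a complex quadratic polynomial. Its Wigner function has the form
$$W_\varphi(z)=\pi^{-d}\exp\big(-|S^{-1}(z-z_0)|^2\big),\qquad z\in\mathbb R^{2d},$$
with $S$ symplectic. We call $\max\{\|S\|,|z_0|\}$ the *size* of $\varphi$. The packets include the multiscale Gabor dictionary for which matching pursuit was introduced [20], linear chirplets, and anisotropic Gaussians of all orientations. Spikes and sinusoids are limiting cases.

The signal space is any $n$-dimensional subspace $H\subseteq L^2(\mathbb R^d)$ such that
$$\int\big(|t|^2|f(t)|^2+|\nabla f(t)|^2\big)\,dt\le\kappa\,\|f\|_2^2,\qquad f\in H. \tag{1}$$
An example is the span of the Hermite functions of degree at most $(\kappa-d)/2$. We identify $H$ isometrically with $\mathbb C^n$ and write $\Pi$ for the orthogonal projection onto $H$.

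**Theorem 1.** *Let $s\ge1$, $0<\varepsilon<1/2$, and $\kappa\ge\max\{2,n,s,\ln(1/\varepsilon)\}$, and assume (1). Suppose that $\mathbf A\in\mathbb R^{m\times n}$ has iid centered subgaussian entries of variance $1/m$ and that*
$$m\ge C\,s^{d(d+1)}\ln^{2+3d(d+1)/2}(\kappa/\varepsilon).$$
*With probability at least $1-2e^{-cm}$, the following holds for all $\mathbf f\in H$, all $\mathbf e\in\mathbb C^m$, and all sums $f_0=\sum_{j=1}^sx_j\varphi_j$ of packets of size at most $\kappa$. Annihilation pursuit, applied to $\mathbf y=\mathbf A\mathbf f+\mathbf e$, returns $\mathbf f^\sharp\in H$ with*
$$\|\mathbf f-\mathbf f^\sharp\|_2\le C\Big(\|\mathbf f-f_0\|_2+\|\mathbf A(\mathbf f-\Pi f_0)\|_2+\|\mathbf e\|_2+\varepsilon\|\mathbf x\|_1\Big). \tag{2}$$
*The algorithm performs at most $m\kappa^C$ real arithmetic operations, given a bank of at most $\kappa^C$ matrices that depends only on $H$ and $\kappa$.*

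For $d=1$, the requirement is $m\ge Cs^2\ln^5(\kappa/\varepsilon)$. For Hermite spaces, the entries of the matrices in the bank are Gaussian moments, which can be computed in polynomial time. For a fixed pair $(\mathbf f,f_0)$, the second term in (2) is at most twice the first with overwhelming probability.

The dependence on $\varepsilon$ matters here. Standard $\ell_1$ and greedy estimates [2] reach the error $\varepsilon\|\mathbf x\|_1$ in any dictionary, but at a cost of order $\varepsilon^{-2}$. Theorem 1 handles high accuracy, and polynomially severe cancellation among the atoms, at a polylogarithmic cost. We do not claim that the power of $s$ is optimal. The output approximates the signal and need not be an $s$-term expansion.

The closest results without separation concern sums of exponentials [4, 7], where shift invariance is available and the bound of [4] is nearly linear in $s$, and positive combinations of translates of one kernel [22]. For general dictionaries, the method of [18] has a running time whose exponent grows linearly with $s$. The method of [6] requires a random support and a number of samples polynomial in the inverse accuracy. We are not aware of an earlier guarantee like (2) for all $s$-term sums from the dictionary of [20].

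Several ingredients come from elsewhere. Recovery through annihilating filters goes back to Prony; see [23], and see [17] for filters selected from the data. Describing a signal by the operators that vanish on it is the viewpoint of the cosparse model [21]. The inner loop of our algorithm is a relaxed greedy algorithm [2]. Cutting phase space into cells that respect the uncertainty principle follows [12], and decomposing a density into its posteriors is the idea of stochastic localization [11].

Section 2 presents the algorithm for an abstract bank of filters. Section 3 constructs the bank and proves Theorem 1. Section 4 removes the Gaussian assumption. The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the subgaussian norm of the entries of $\sqrt m\,\mathbf A$.

## 2 Annihilation Pursuit

We begin with a simple case. Let $\mathbf f\in\mathbb C^n$ have $s$ nonzero entries. The identity matrix is the sum of the $s$ projections onto these entries and at most $s+1$ projections onto the gaps between them. All of these belong to a fixed bank of at most $n^2$ projections onto intervals.

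Let $\mathbf g$ be any estimate of $\mathbf f$. A projection of the first kind maps the error $\mathbf f-\mathbf g$ into a known line. A projection $\mathbf E$ of the second kind annihilates $\mathbf f$, so it maps the error to the known vector $-\mathbf E\mathbf g$. Hence the error has a short, well-conditioned expansion in a dictionary computed from $\mathbf g$. This holds *however complicated $\mathbf g$ is*, so the estimate never needs to be pruned. Pruning is the step for which signal space algorithms need their oracle.

In general, a *bank* is a finite set $\mathcal B$ of Hermitian matrices with $\mathbf 0\preceq\mathbf E\preceq\mathbf I$. Let $\mathcal B_1$ consist of those of rank at most one, and put $\mathcal B_0=\mathcal B\setminus\mathcal B_1$. A *resolution of mass $p\ge1$* is a family of weights $\nu_{\mathbf E}\ge0$ such that
$$\sum_{\mathbf E\in\mathcal B}\nu_{\mathbf E}\le p,\qquad\|\mathbf I-\mathbf R\|\le\frac1{40},\qquad\text{where }\mathbf R:=\sum_{\mathbf E\in\mathcal B}\nu_{\mathbf E}\mathbf E.$$
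Its *leakage* on $\mathbf f$ is
$$\zeta(\mathbf f):=\|\mathbf R_0^{1/2}\mathbf f\|_2,\qquad\text{where }\mathbf R_0:=\sum_{\mathbf E\in\mathcal B_0}\nu_{\mathbf E}\mathbf E.$$

Given $\mathbf g$, take a fixed unit vector in the range of each nonzero $\mathbf E\in\mathcal B_1$, and the vector $\mathbf E\mathbf g/\|\mathbf E\mathbf g\|_2$ for each $\mathbf E\in\mathcal B_0$ with $\mathbf E\mathbf g\ne\mathbf 0$. Let $\mathcal U(\mathbf g)$ consist of $\mathbf 0$ and these vectors multiplied by $\pm1$ and $\pm\mathrm i$.

**Lemma 2.** *Consider a resolution of mass $p$ and vectors $\mathbf f,\mathbf g\in\mathbb C^n$, and set $\mathbf h=\mathbf f-\mathbf g$. The vector $\mathbf v:=\mathbf R\mathbf h-\mathbf R_0\mathbf f$ satisfies*
$$\|\mathbf h-\mathbf v\|_2\le\frac{\|\mathbf h\|_2}{40}+\sqrt2\,\zeta(\mathbf f),\qquad\mathbf v\in2\sqrt p\,\big(\|\mathbf h\|_2+\zeta(\mathbf f)\big)\operatorname{conv}\mathcal U(\mathbf g).$$

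*Proof.* The first claim follows from $\mathbf h-\mathbf v=(\mathbf I-\mathbf R)\mathbf h+\mathbf R_0\mathbf f$ and $\mathbf R_0\preceq\mathbf R\preceq2\mathbf I$. For the second, write
$$\mathbf v=\sum_{\mathcal B_1}\nu_{\mathbf E}\mathbf E\mathbf h-\sum_{\mathcal B_0}\nu_{\mathbf E}\mathbf E\mathbf g.$$
Each term is a complex multiple of an element of $\mathcal U(\mathbf g)$. By the Cauchy–Schwarz inequality and $\mathbf E^2\preceq\mathbf E$, the norms of the terms add up to at most
$$\sum_{\mathcal B}\nu_{\mathbf E}\|\mathbf E\mathbf h\|_2+\sum_{\mathcal B_0}\nu_{\mathbf E}\|\mathbf E\mathbf f\|_2\le\sqrt{p\,\langle\mathbf R\mathbf h,\mathbf h\rangle}+\sqrt p\,\zeta(\mathbf f)\le\sqrt{2p}\,\big(\|\mathbf h\|_2+\zeta(\mathbf f)\big).$$
Separating the real and imaginary parts of the coefficients costs a factor $\sqrt2$. □

*Annihilation pursuit* takes as input $\mathbf y$, $\mathbf A$, $\mathcal B$, $p$, and a number $K$ of rounds. It knows neither the resolution nor the noise level. Set $q=\lceil576p\rceil$, $r_k=2^{-k}\|\mathbf y\|_2$, $\rho_k=4\sqrt p\,r_k$, and $\mathbf g^0=\mathbf 0$. For $0\le k<K$, perform
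$$(\mathrm{AP})\qquad\left\{\begin{aligned}&\mathbf u_i\in\operatorname*{argmin}_{\mathbf u\in\mathcal U(\mathbf g^k)}\big\|\,i\,(\mathbf y-\mathbf A\mathbf g^k)-\rho_k\mathbf A(\mathbf u_1+\dots+\mathbf u_{i-1}+\mathbf u)\big\|_2,\quad i=1,\dots,q,\\&\mathbf g^{k+1}=\mathbf g^k+\frac{\rho_k}q(\mathbf u_1+\dots+\mathbf u_q).\end{aligned}\right.$$

**Theorem 3.** *Let $\mathcal V$ be a finite family of subspaces of $\mathbb C^n$ of dimension at most $s$. Attach to each $V\in\mathcal V$ a resolution of mass $p$ from the bank $\mathcal B$, with leakage $\zeta_V$. Let $\mathbf A$ be distributed as in Theorem 1, with*
$$m\ge C\big(pK\ln(2|\mathcal B|)+s+\ln|\mathcal V|\big).$$
*With probability at least $1-2e^{-cm}$, for all $V\in\mathcal V$, $\mathbf f\in V$, and $\mathbf e\in\mathbb C^m$, the output of* (AP) *for $\mathbf y=\mathbf A\mathbf f+\mathbf e$ satisfies*
$$\|\mathbf f-\mathbf g^K\|_2\le C\big(2^{-K}\|\mathbf f\|_2+\zeta_V(\mathbf f)+\|\mathbf e\|_2\big).$$

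*Proof.* The set $\mathcal U(\mathbf g)$ has at most $5|\mathcal B|$ elements and is unchanged when $\mathbf g$ is multiplied by a positive number. So every iterate is $\|\mathbf y\|_2$ times an element of a fixed set $\mathcal G$, independent of $\mathbf A$ and $\mathbf y$, with $|\mathcal G|\le(K+1)(5|\mathcal B|)^{qK}$.

For $V\in\mathcal V$ and $\mathbf g\in\mathcal G$, consider the lines spanned by the elements of $\mathcal U(\mathbf g)$ and the two spaces
$$V+\mathbb C\mathbf g,\qquad\{(\mathbf I-\mathbf R)(\mathbf f-a\mathbf g)+\mathbf R_0\mathbf f:\ \mathbf f\in V,\ a\in\mathbb C\},$$
where $\mathbf R$ and $\mathbf R_0$ come from the resolution attached to $V$. On a fixed space of dimension at most $s+1$, the inequalities
$$\tfrac23\|\mathbf w\|_2\le\|\mathbf A\mathbf w\|_2\le\tfrac32\|\mathbf w\|_2 \tag{3}$$
fail with probability at most $2e^{Cs-cm}$ [1]. By a union bound, they hold on all the spaces just listed with the stated probability. We work on this event.

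Put $b_k=\|\mathbf y-\mathbf A\mathbf g^k\|_2$. We claim that
$$b_{k+1}\le\|\mathbf y-\mathbf A(\mathbf g^k+\mathbf v)\|_2+r_k/4\qquad\text{for all }\mathbf v\in\rho_k\operatorname{conv}\mathcal U(\mathbf g^k). \tag{4}$$
Call the norm on the right $\delta$. Let $a_i$ be the minimum attained at step $i$ of (AP), with $a_0=0$. Compare it with a random $\mathbf u\in\mathcal U(\mathbf g^k)$ for which $\mathbb E[\rho_k\mathbf u]=\mathbf v$. This gives
$$a_i^2\le(a_{i-1}+\delta)^2+(3\rho_k/2)^2.$$
By induction, $a_i\le i\delta+3\rho_k\sqrt i/2$. Since $b_{k+1}=a_q/q$, the choice of $q$ yields (4).

Now let $\eta=\|\mathbf e\|_2+\zeta_V(\mathbf f)$, and suppose that $b_k\le r_k$ and $\eta\le r_k/40$. By (3), the error $\mathbf h=\mathbf f-\mathbf g^k$ satisfies
$$\|\mathbf h\|_2+\zeta_V(\mathbf f)\le\tfrac32(r_k+\eta)\le2r_k.$$
So the vector $\mathbf v$ of Lemma 2 is allowed in (4). Applying (3) to $\mathbf h-\mathbf v$ gives
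$$\|\mathbf y-\mathbf A(\mathbf g^k+\mathbf v)\|_2\le\|\mathbf e\|_2+\tfrac32\|\mathbf h-\mathbf v\|_2\le\tfrac3{40}r_k+3\eta\le r_k/4.$$
Therefore $b_{k+1}\le r_k/2=r_{k+1}$.

Since $b_0=r_0$, the bound $b_k\le r_k$ holds up to and including the first index $k_*$ at which $r_k<40\eta$ or $k=K$. From then on, (4) with $\mathbf v=\mathbf 0$ gives $b_{k+1}\le b_k+r_k/4$. Hence
$$b_K\le\tfrac32r_{k_*}\le60\eta+\tfrac32\,2^{-K}\|\mathbf y\|_2.$$
We conclude with $\|\mathbf f-\mathbf g^K\|_2\le\frac32(b_K+\|\mathbf e\|_2)$ and $\|\mathbf y\|_2\le\frac32\|\mathbf f\|_2+\|\mathbf e\|_2$. □

## 3 Gaussian wave packets

We now need a single bank that resolves every set of $s$ packets with small mass and negligible leakage. Let $\operatorname{Op}(a)$ denote the Weyl quantization of a symbol $a$ on $\mathbb R^{2d}$. We use the following classical facts; see [10, 13].

- One has $\langle\operatorname{Op}(a)\varphi,\varphi\rangle=\int aW_\varphi$ and $\|\operatorname{Op}(a)\|\le\pi^{-d}\|a\|_{L^1}$. Tensor products of symbols quantize to tensor products of operators.
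- Composing a symbol with an affine symplectic map conjugates its quantization by a unitary operator. This operator maps packets to packets.
- (Williamson) Every positive definite $\Gamma\in\mathbb R^{2d\times2d}$ equals $S^{\mathsf T}\operatorname{diag}(\lambda_1,\lambda_1,\dots,\lambda_d,\lambda_d)S$ for some symplectic $S$, with all $\lambda_i\ge1/\|\Gamma^{-1}\|$. The quantity $\lambda(\Gamma):=\max_i\lambda_i$ is homogeneous and increasing in $\Gamma$.
- (Mehler) In one variable, $\operatorname{Op}(e^{-\lambda|z|^2})$ multiplies the $k$th Hermite function by $(1+\lambda)^{-1}\big(\frac{1-\lambda}{1+\lambda}\big)^k$.

A *cell* is a symbol
$$G(z)=\exp\big(-(z-\mu)^{\mathsf T}\Gamma(z-\mu)\big)\qquad\text{with }\lambda(\Gamma)\le1.$$
Its *size* is $\max\{\|\Gamma\|,\|\Gamma^{-1}\|,|\mu|\}$, and it is *pure* if all $\lambda_i$ equal $1$. The facts above imply that $0\preceq\operatorname{Op}(G)\preceq I$ for every cell. For a pure cell, $\operatorname{Op}(G)$ is $2^{-d}$ times the projection onto a packet.

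The following lemma is the core of the argument.

**Lemma 4.** *Let $\kappa\ge2$, $1\le s\le\kappa$, and $\ln\kappa\le\ell\le\kappa$. Let a cell $G_0$ and packets $\varphi_1,\dots,\varphi_s$ have size at most $\kappa$. There is a positive measure $\nu$ on the cells of size at most $\kappa^C$ such that*

1. $\big\|G_0-\int G\,d\nu(G)\big\|_{L^1}\le e^{-\ell}$;
2. *the total mass of $\nu$ is at most $C(s\ell^{3/2})^{d(d+1)}$;*
3. *$\nu$-almost every $G$ is pure or satisfies $\int GW_{\varphi_j}\le e^{-\ell}$ for all $j$.*

*Proof.* We use induction on $d$. For $d=0$, the only cell is the constant $1$, which is pure. Let $d\ge1$ and set $L=C_1\sqrt\ell$, with $C_1$ large. Let $S_j$ and $z_j$ be the parameters of $\varphi_j$, and put $Q_j=S_j^{-\mathsf T}S_j^{-1}$. Then $\lambda(Q_j)=1$, and $\|Q_j\|\le\kappa^2$ because $\|S_j^{-1}\|=\|S_j\|$.

*Step 1: a sequential test.* Draw a point $z$ with density $G_0/\int G_0$, and put $u_j=S_j^{-1}(z-z_j)$. Start with $\Gamma=\Gamma_0$, with $w_j=\kappa^{-2}$ for all $j$, and with every index unresolved. As long as $\lambda(\Gamma)<1/5$ and some index is unresolved, take the first such index $j$ and do the following.

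- Observe $Y=w_ju_j+\xi$, where $\xi$ is a fresh random vector with density $\pi^{-d}e^{-|\xi|^2}$.
- Replace $\Gamma$ by $\Gamma+w_j^2Q_j$.
- If $|Y|\ge4L$, declare $j$ resolved. Otherwise double $w_j$.

At the first observation of $j$, we have $w_j^2Q_j\preceq\Gamma_0$. At later ones, the preceding observation of $j$ ensures $w_j^2Q_j\preceq4\Gamma$. So each update satisfies $\Gamma_{\rm new}\preceq5\Gamma_{\rm old}$, and $\lambda(\Gamma)\le1$ throughout. It follows that every scale $w_j$ actually used is at most $1$, and that there are at most $s(1+2\log_2\kappa)$ observations.

All decisions depend only on past observations. Hence the final posterior density of $z$ is $G/\int G$, where $G$ is a cell with matrix $\Gamma$ and some center $\mu$. The prior is the average of the posteriors, so
$$G_0=\mathbb E[\omega G],\qquad\omega:=\frac{\int G_0}{\int G}=\sqrt{\frac{\det\Gamma}{\det\Gamma_0}}.$$

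Let $\Omega$ be the event that all the vectors $\xi$, as well as $\Gamma_0^{1/2}(z-\mu_0)$ and $\Gamma^{1/2}(z-\mu)$, have length at most $L$. Each of these vectors has density $\pi^{-d}e^{-|\cdot|^2}$, so $\mathbb P(\Omega^c)\le\kappa^Ce^{-L^2/2}$.

Let $\nu_1$ be the law of $G$ weighted by $\omega\mathbf 1_\Omega$. It is carried by cells of size at most $\kappa^C$. For $C_1$ large,
$$\Big\|G_0-\int G\,d\nu_1\Big\|_{L^1}=\mathbb P(\Omega^c)\int G_0\le e^{-\ell}/3. \tag{5}$$

*Step 2: the mass of $\nu_1$.* Let $\bar w_j$ be the last scale used for $j$, or $0$ if $j$ was never observed. On $\Omega$, we have $|u_j|\le3L\kappa^2$. If $\bar w_j>\kappa^{-2}$, the observation at scale $\bar w_j/2$ did not resolve $j$, so $\bar w_j|u_j|\le10L$. The same bound is immediate when $\bar w_j\le\kappa^{-2}$.

Index the $2ds$ coordinates of $u_1,\dots,u_s$ by $h$, and call them $u^{(h)}$. On $\Omega$, every coordinate $u^{(h)}$ of $u_j$ therefore satisfies $\bar w_j\le\theta(u^{(h)})$, where
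$$\theta(u):=\min\{1,10L/|u|\}\,\mathbf 1_{\{|u|\le3L\kappa^2\}},\qquad\int_{\mathbb R}\theta\le CL\ln\kappa.$$

For a set $J$ of coordinates, let $B_J$ consist of the corresponding rows of the matrices $S_j^{-1}$, and put $\Delta_J=\det(B_J\Gamma_0^{-1}B_J^{\mathsf T})$. Since $\Gamma\preceq\Gamma_0+\frac43\sum_j\bar w_j^2Q_j$, the Cauchy–Binet formula and the subadditivity of the square root give
$$\omega\mathbf 1_\Omega\le\sum_{|J|\le2d}\Delta_J^{1/2}\prod_{h\in J}2\theta(u^{(h)}).$$
When $\Delta_J\ne0$, the Gaussian vector $(u^{(h)})_{h\in J}$ has density at most $\Delta_J^{-1/2}$. The determinants cancel upon taking expectations, and
$$\mathbb E[\omega\mathbf 1_\Omega]\le\sum_{|J|\le2d}\Big(2\int\theta\Big)^{|J|}\le C(s\ell^{3/2})^{2d}. \tag{6}$$

*Step 3: cells for which every index is resolved.* On $\Omega$, a resolved index satisfies $\bar w_j|u_j|\ge3L$. Also, $\Gamma\succeq\bar w_j^2Q_j$ implies $\bar w_j|S_j^{-1}(z-\mu)|\le L$. Thus
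$$\bar w_j|S_j^{-1}(\mu-z_j)|\ge2L.$$
Since $\bar w_j\le1$, every point $v\in\mathbb R^{2d}$ satisfies $\bar w_j|S_j^{-1}(v-\mu)|\ge L$ or $|S_j^{-1}(v-z_j)|\ge L$. In the first case, $G(v)\le e^{-L^2}$. Therefore
$$\int GW_{\varphi_j}\le e^{-L^2}+2^de^{-L^2/2}\le e^{-\ell}.$$
These cells satisfy property 3, and we keep them.

*Step 4: the remaining cells.* These have $\lambda:=\lambda(\Gamma)\in[1/5,1]$. By Williamson's theorem, an affine symplectic change of variables turns such a cell into
$$e^{-\lambda|v_1|^2}G'(v'),\qquad v_1\in\mathbb R^2,\quad v'\in\mathbb R^{2d-2},$$
where $G'$ is a cell. The linear part $S$ of this change satisfies $S^{\mathsf T}S\preceq\kappa\Gamma$, so all sizes remain at most $\kappa^C$. We keep the name $\varphi_j$ for the transformed packets. We have
$$e^{-\lambda|v_1|^2}=\lambda^{-1}\,\mathbb E\,e^{-|v_1-\alpha|^2},\qquad\alpha\sim\mathcal N\Big(0,\frac{1-\lambda}{2\lambda}I_2\Big).$$
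We discard the values $|\alpha|>2L$. Over all cells, this costs at most $e^{-L^2}\int G_0\le e^{-\ell}/3$ in $L^1$.

Fix a remaining $\alpha$. The quantization of $e^{-|v_1-\alpha|^2}$ is half the projection onto a one-variable packet $\psi_\alpha$. Integrating $\varphi_j$ against $\overline{\psi_\alpha}$ in the first variable produces $c_j\varphi_j'$, where $|c_j|\le1$ and $\varphi_j'$ is a packet in $d-1$ variables. Hence, for every symbol $a$,
$$\int e^{-|v_1-\alpha|^2}a(v')\,W_{\varphi_j}(v)\,dv=\frac{|c_j|^2}2\int a\,W_{\varphi_j'}. \tag{7}$$
In particular, $W_{\varphi_j'}$ is a marginal of the Gaussian density proportional to $e^{-|v_1-\alpha|^2}W_{\varphi_j}(v)$. The mean and covariance of that density are bounded by $\kappa^C$, so $\varphi_j'$ has size at most $\kappa^C$.

Apply the induction hypothesis to $G'$ and $\varphi_1',\dots,\varphi_s'$, with parameters $\kappa^{C_2}$ and $C_2\ell$ for a large $C_2$. Multiply the resulting cells by $e^{-|v_1-\alpha|^2}$ and return to the original variables. Pure cells remain pure, and the others satisfy property 3 by (7).

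All choices can be made measurably. Integrating over $\alpha$ and $\nu_1$, and adding the cells of Step 3, defines $\nu$. The additional $L^1$ error is at most $5\pi e^{-C_2\ell}$ times the mass of $\nu_1$, which is below $e^{-\ell}/3$. Together with (5) and the cost of discarding large $\alpha$, this gives property 1. Finally, the mass (6) is multiplied by at most $C(s\ell^{3/2})^{d(d-1)}$, and $2d+d(d-1)=d(d+1)$. □

It remains to replace the continuum of cells by a finite bank.

**Lemma 5.** *In the setting of Theorem 1, there is a bank of at most $\kappa^C$ matrices, depending only on $H$ and $\kappa$, with the following property. For any packets $\varphi_1,\dots,\varphi_s$ of size at most $\kappa$, there is a resolution of mass*
$$p=C\big(s\ln^{3/2}(\kappa/\varepsilon)\big)^{d(d+1)}$$
*such that every $f_0=\sum_jx_j\varphi_j$ satisfies*
$$\zeta(\Pi f_0)\le\varepsilon\|\mathbf x\|_1+\sqrt2\,\|f_0-\Pi f_0\|_2.$$

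*Proof.* Let $G_0(z)=e^{-\lambda_0|z|^2}$ with $\lambda_0=1/(100\kappa)$. By Mehler's formula, the eigenvalue of $\operatorname{Op}(G_0)$ on a Hermite function of degree $k$ lies between $1-\lambda_0(2k+d)$ and $1$. Thus
$$0\preceq I-\operatorname{Op}(G_0)\preceq\lambda_0(|t|^2-\Delta).$$
By (1), the compression of $\operatorname{Op}(G_0)$ to $H$ is within $1/100$ of the identity.

Apply Lemma 4 with $\kappa^{C_3}$ in place of $\kappa$ and with $\ell=C_3\ln(\kappa/\varepsilon)$. The resulting measure has mass at most $p\le\kappa^C$. Choose $C_3$ so large that $e^{-\ell}\le1/100$ and $pe^{1-\ell/2}\le\varepsilon^2$.

Take nets of mesh $\kappa^{-C_4}$ in the parameters $(\Gamma,\mu)$, one for all cells of the relevant size and one for the pure cells. They contain at most $\kappa^C$ elements. The bank consists of the compressions to $H$ of their quantizations.

Round each cell $G$ to a nearby net cell $\widetilde G$, which is pure if $G$ is. For $C_4$ large,
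$$\|G-\widetilde G\|_{L^1}\le\frac1{200p},\qquad\widetilde\Gamma\succeq\tfrac34\Gamma,\qquad|\Gamma^{1/2}(\widetilde\mu-\mu)|^2\le\tfrac23.$$
The first bound gives $\big\|\operatorname{Op}(G_0)-\int\operatorname{Op}(\widetilde G)\,d\nu\big\|\le3/200$. So the rounded measure is a resolution of mass $p$.

The other two bounds, combined with $|a-b|^2\ge\frac23|a|^2-2|b|^2$, give $\widetilde G\le e\,G^{1/2}$. Since $W_{\varphi_j}$ is a probability density, Jensen's inequality yields $\int\widetilde GW_{\varphi_j}\le e^{1-\ell/2}$ for almost every $G$ that is not pure.

Let $T$ be the integral of $\operatorname{Op}(\widetilde G)$ over the cells $G$ that are not pure. Then $0\preceq T\preceq2I$ and $\|T^{1/2}\varphi_j\|_2\le\varepsilon$ for all $j$. Pure cells give matrices of rank at most one, so
$$\zeta(\Pi f_0)\le\|T^{1/2}\Pi f_0\|_2\le\|T^{1/2}f_0\|_2+\sqrt2\,\|f_0-\Pi f_0\|_2.$$
The claim follows. □

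*Proof of Theorem 1.* We have $|\langle\varphi,\psi\rangle|^2=(2\pi)^d\int W_\varphi W_\psi$. So a grid of parameters gives an $(\varepsilon/\sqrt n)$-net in $L^2$, up to unimodular factors, for the packets of size at most $\kappa$. This net has at most $(\kappa/\varepsilon)^C$ elements and is used only in the proof.

Let $\mathcal V$ consist of the projections onto $H$ of the spans of $s$ net elements, equipped with the resolutions of Lemma 5. Then $\ln|\mathcal V|\le Cs\ln(\kappa/\varepsilon)$. With $K=\lceil\log_2(1/\varepsilon)\rceil$, the assumption on $m$ makes Theorem 3 applicable. Adding the $n$ coordinate axes to its union bound also gives $\|\mathbf A\|\le\frac32\sqrt n$.

Given $f_0$, replace its packets by net elements to obtain $f_1$ with $\|f_0-f_1\|_2\le\varepsilon\|\mathbf x\|_1/\sqrt n$. Then $\mathbf y=\mathbf A\Pi f_1+\mathbf e'$, where
$$\|\mathbf e'\|_2\le\|\mathbf e\|_2+\|\mathbf A(\mathbf f-\Pi f_0)\|_2+\tfrac32\varepsilon\|\mathbf x\|_1.$$
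Moreover, $\|\Pi f_1\|_2\le\|\mathbf x\|_1$. Both $\|f_1-\Pi f_1\|_2$ and $\|\mathbf f-\Pi f_1\|_2$ are at most
$$\|\mathbf f-f_1\|_2\le\|\mathbf f-f_0\|_2+\varepsilon\|\mathbf x\|_1.$$
Theorem 3 and Lemma 5 now yield (2) for $\mathbf f^\sharp=\mathbf g^K$. The operation count follows because $n$, $q$, $K$, and $|\mathcal B|$ are all at most $\kappa^C$. □

## 4 General wave packet dictionaries

We finally allow generators that are not Gaussian. Let $U_{S,z_0}$ be the unitary operator associated with the affine symplectic map $z\mapsto Sz+z_0$. These operators include translations, modulations, dilations, rotations, shears, and multiplications by linear chirps.

Let $\Pi_J$ be the projection onto the Hermite functions of degree at most $J$, and fix $a\ge1$ and $\beta>0$. An *$(a,\beta)$-atom of size at most $\kappa$* is a function $U_{S,z_0}\psi$ with $\max\{\|S\|,|z_0|\}\le\kappa$ and
$$\|\psi\|_2=1,\qquad\|\psi-\Pi_J\psi\|_2\le a\,e^{-J^\beta}\quad\text{for all }J\ge0. \tag{8}$$

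Condition (8) holds for some $a$ and $\beta$ whenever $\psi$ and its Fourier transform both decay like $e^{-|t|^\gamma}$ for some $\gamma>0$ [8, 19]. This covers band-limited wavelets and shearlets built from Gevrey windows. The generator may differ from one atom to the next, and the algorithm does not need to know it.

**Theorem 6.** *Theorem 1 remains valid for sums of $s$ arbitrary $(a,\beta)$-atoms of size at most $\kappa$, provided that*
$$m\ge C\,s^{d(d+1)}\ln^C(\kappa/\varepsilon).$$
*The constants, and hence the bank, now also depend on $a$ and $\beta$.*

*Proof.* Put $\varepsilon'=\varepsilon/\sqrt n$, $J=\lceil\ln^{1/\beta}(2a/\varepsilon')\rceil$, and $M=J+\lceil C\ln(1/\varepsilon')\rceil$. Let $h_k$, $k\in\mathbb N_0^d$, be the Hermite functions. For a $d$-tuple $\tau$ of $M$th roots of unity, the coherent state
$$c_\tau=e^{-d/2}\sum_k\frac{\tau^k}{\sqrt{k!}}\,h_k$$
is a packet of size at most $\sqrt{2d}$. For $|k|\le J$, discrete Fourier inversion gives
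$$\frac{e^{d/2}\sqrt{k!}}{M^d}\sum_\tau\tau^{-k}c_\tau=h_k+\sum_{l\in\mathbb N_0^d\setminus\{0\}}\sqrt{\frac{k!}{(k+Ml)!}}\;h_{k+Ml}.$$
The remainders for different $k$ are orthogonal, and each has squared norm at most $C/M!\le\varepsilon'^2/4$.

By (8), every generator $\psi$ is therefore within $\varepsilon'$ of a combination of the $M^d$ packets $c_\tau$ whose coefficients have $\ell_1$-norm at most $B:=e^{d/2}M^d\sqrt{J!}$. It follows that a sum of $s$ atoms is within $\varepsilon'\|\mathbf x\|_1$ of a sum of $sM^d$ packets of size at most $C\kappa$, with coefficients of $\ell_1$-norm at most $B\|\mathbf x\|_1$.

Apply Theorem 1 with $sM^d$, $\varepsilon/B$, and $\kappa^C$ in place of $s$, $\varepsilon$, and $\kappa$. Both $M$ and $\ln B$ are at most $C\ln^C(\kappa/\varepsilon)$, which gives the stated number of measurements. Since $\|\mathbf A\|\le\frac32\sqrt n$, replacing atoms by packets adds at most $C\varepsilon\|\mathbf x\|_1$ to (2). □
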